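# Worst-Case Imitation and Transfer Learning for LQG Control Is All or Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how short an expert demonstration can be when the learner needs only a usable controller, rather than the exact Linear Quadratic Gaussian (LQG) one. We consider systems with $n\ge2$ states, $m$ inputs and $l$ outputs, and one exactly recorded steady-state demonstration. Length $n(l+2)-1$ is known to determine the LQG controller. We prove that, with one sample less, every learner has worst-case probability zero of returning a stabilizing linear time-invariant controller of any order. This holds even if the system matrices are known up to the gain of one sensor, the cost and noise covariances being unknown. For transfer between costs, we prove that the threshold is $2n-1$ when the system and its noise are known. This length gives the optimal controller, while with one sample less the worst-case probability of attaining any fixed multiple of the optimal cost is zero, even for nonlinear adaptive policies. The hard instances have a slow closed-loop mode and, when $m>1$, identical actuators.

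## I. Introduction

Learning from demonstrations replaces a model and a cost function with examples of optimal behavior. For LQG control, Guo, Al Makdah, Krishnan and Pasqualetti [1] showed that few examples are needed. A trajectory of length $n(l+2)-1$ determines the expert's controller. Length $2n+m-1$ is enough once an estimation matrix has been transferred from other tasks on the same system.

These lengths count the equations needed for exact recovery, and one may expect weaker goals to be cheaper. A learner that lacks one equation still knows that the expert is optimal, can use the statistics of the outputs, and can return a robust controller. In this paper we show that in the worst case none of this saves a single sample.

**Related work.** The static representation used in [1] comes from [2]. Multi-task imitation and multi-task LQG design are studied in [3], [4]. The shortest data that identify a linear system are characterized in [5], [6]. Those results concern exact identification and do not exclude stabilization, which can be possible from data that do not identify the system [7].

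The closest statistical lower bounds are [8]–[10]. In [8], [9], learning to stabilize a fully observed system is shown to be hard by means of systems that are difficult to distinguish and cannot be stabilized together. We use the same principle. In [10], fragile LQG problems in the tradition of [11] yield local minimax bounds on the excess cost, for sufficiently many trajectories. These works use exploration data, whereas an expert's inputs satisfy exact equations that encode the answer. The lower bounds for noiseless demonstrations in [12] use nonlinear constructions for this reason. To our knowledge, no earlier lower bound locates the length at which an LQG demonstration becomes sufficient for stabilization or approximation.

**Contribution of the paper.** First, we show that the imitation length $n(l+2)-1$ of [1] is minimax optimal even for stabilization by a linear time-invariant (LTI) controller with arbitrarily small probability. Second, we show that the transfer length $2n+m-1$ can be reduced by exactly $m$ when the estimator is known. No further reduction is possible in the worst case, whatever the source data and the approximation factor. Third, we address transfer between different systems, which is left open in [1]. An arbitrarily small change of one sensor gain and of the noise covariances can remove the entire benefit of transfer. All results assume $n\ge2$ and steady-state demonstrations.

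## II. Problem formulation and preliminary results

Consider the system

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^l$, and independent white noises $w\sim\mathcal N(0,W)$ and $v\sim\mathcal N(0,V)$. The cost of a causal output-feedback policy, run from $x(0)=0$, is

$$J=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{t<N}\big(x(t)^\top Qx(t)+u(t)^\top Ru(t)\big).$$

We denote its minimum by $J^*$ and call $(A,B,C,W,V,Q,R)$ an *instance*. Let $P$ and $\Sigma$ be the stabilizing solutions of the Riccati equations

$$Q=P-A^\top PA+K^\top(R+B^\top PB)K,\qquad K=-(R+B^\top PB)^{-1}B^\top PA,\tag{2}$$

$$W=\Sigma-A\Sigma A^\top+ALSL^\top A^\top,\qquad L=\Sigma C^\top S^{-1},\qquad S=C\Sigma C^\top+V.\tag{3}$$

With $E=(I-LC)A$ and $F=(I-LC)B$, the expert is the optimal controller

$$\hat x(t+1)=E\hat x(t)+Fu(t)+Ly(t+1),\qquad u(t)=K\hat x(t).\tag{4}$$

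We adopt the standing assumptions of [1].

**Assumption 2.1 (Admissible instances).** We have $Q,W\succeq0$ and $R,V\succ0$. The pairs $(A,B)$, $(A,W^{1/2})$ and $(E,L)$ are controllable. The pairs $(A,C)$ and $(A,Q^{1/2})$ are observable, and $E$ is observable from every row of $K$. □

As in inverse optimal control [13], we will read (2) and (3) as definitions of $Q$ and $W$. If $P,\Sigma,R,V$ and the resulting $Q,W$ are positive definite, then $P$ and $\Sigma$ are the stabilizing solutions by Lyapunov's theorem.

Let $A_K=A+BK$. In terms of the predicted state $\xi$ and the innovation $\eta$, the closed loop is

$$\hat x=\xi+L\eta,\qquad u=K\hat x,\qquad y=C\xi+\eta,\qquad \xi(t+1)=A_K\hat x(t).\tag{5}$$

A *demonstration of length* $T$ is $D_T=\{u(t),y(t)\}_{t=0}^T$, so that length is counted as in [1]. It is recorded in steady state. Thus the $\eta(t)$, $t\ge0$, are independent $\mathcal N(0,S)$ vectors, independent of $\xi(0)\sim\mathcal N(0,X)$, where $X=A_K(X+LSL^\top)A_K^\top$.

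Define the window $h_t=\operatorname{col}(u(t),y(t+1),\dots,u(t+n-1),y(t+n))$ and the matrix $\bar E=E+FK=(I-LC)A_K$. The Cayley–Hamilton theorem for $\bar E$ gives a recursion

$$u(t+n)=\kappa h_t\tag{6}$$

with the same transfer function as (4), where $\kappa$ is polynomial in $(\bar E,L,K)$.

Next, let $\chi$ be the characteristic polynomial of $E$ and $q$ the forward shift. Every solution of the first equation in (4) satisfies $\chi(q)\hat x(t)=Zh_t$, where $Z$ depends only on $(E,F,L)$. Hence

$$\chi(q)u(t)=KZh_t.\tag{7}$$

This is the separation principle of [1, Theorem 3.1]. Up to the order of its columns, $Z$ is the upper block row of the estimation matrix defined there.

**Lemma 2.2 (Span of consecutive samples).** Let $z_t$ be the steady-state output of a stable linear system driven by Gaussian white noise. If $\mathcal Z=\operatorname{Im}\operatorname{Cov}(z_0)$ has dimension at most $d$, then $z_0,\dots,z_{d-1}$ span $\mathcal Z$ almost surely.

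*Proof.* A polynomial in a Gaussian vector vanishes with probability zero or one. Hence the rank of $[z_0\ \cdots\ z_{j-1}]$ is almost surely a constant $r_j\le d$, and $r_j=r_{j+1}$ for some $j\le d$. By stationarity, every $z_{t+j}$ lies almost surely in the span of its $j$ predecessors. All samples therefore lie in the span of $z_0,\dots,z_{j-1}$. This span is $\mathcal Z$ because the sample covariance converges to $\operatorname{Cov}(z_0)$. ∎

Part (i) of the next lemma is the bound of [1], and part (ii) uses the identity block in its factorization.

**Lemma 2.3 (Exact recovery).** A stabilizing optimal LTI controller can almost surely be computed (i) from $D_{n(l+2)-1}$, and (ii) from $D_{2n-1}$, $\chi$ and $Z$.

*Proof.* For (i), solve (6) for $\kappa$ using $0\le t<n(l+1)$. The vector $h_t$ is a linear function of $\hat x(t),y(t+1),\dots,y(t+n)$, so Lemma 2.2 applies with $d=n(l+1)$. For (ii), solve (7) for $K$ using $0\le t<n$, and apply Lemma 2.2 to $Zh_t\in\mathbb R^n$.

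In both cases, any solution gives a recursion of the form (6) that holds along the entire steady-state process. By (5), $u=G_u\eta$ and $y=G_y\eta$ for rational matrices with $G_y(\infty)=I$. Since $S\succ0$, every such recursion has transfer function $G_uG_y^{-1}$, which is that of (4). Return a minimal realization. ∎

A *learner* is a measurable, possibly randomized, map from its data to a controller. For fixed $n,m,l$, define

$$p_{\rm im}(T)=\sup_{\text{learner}}\ \inf_{\text{instance}}\ \Pr[\text{the returned controller internally stabilizes (1)}],$$

where the learner receives $D_T$ and returns a causal LTI controller of any finite order. For $\Lambda\ge1$, define

$$p_{\rm tr}(T,\Lambda)=\sup_{\text{learner}}\ \inf_{\text{instance}}\ \Pr[J\le\Lambda J^*],$$

where the learner receives $D_T$ and $(A,B,C,W,V)$, and returns any causal policy. This second learner can simulate any amount of data from source tasks. Both infima range over admissible instances.

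## III. Thresholds for imitation and transfer

We begin with imitation.

**Theorem 3.1 (Threshold for stabilization).** Let $n\ge2$ and $m,l\ge1$. Then

$$p_{\rm im}(T)=\begin{cases}0,&T\le n(l+2)-2,\\ 1,&T\ge n(l+2)-1.\end{cases}$$

More precisely, for every $\varrho>0$ there is a distribution on admissible instances with $Q,W\succ0$ such that:

1. $A,B,R$ are fixed, and $C$ is fixed up to a scalar factor on its first row;
2. corresponding matrices of any two instances differ by at most $\varrho$ in norm;
3. given $D_{n(l+2)-2}$, every learner returns a stabilizing LTI controller with probability at most $\varrho$.

For transfer on a fixed system, stability is not an issue, since every source controller is stabilizing. The question is whether the target cost can be approximated.

**Theorem 3.2 (Threshold for approximate transfer).** Let $n\ge2$, $m,l\ge1$ and $1\le\Lambda<\infty$. Then

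$$p_{\rm tr}(T,\Lambda)=\begin{cases}0,&T\le2n-2,\\ 1,&T\ge2n-1.\end{cases}$$

More precisely, for every $\varrho>0$ there is a distribution on admissible instances that differ only in $Q\succ0$ such that, given $D_{2n-2}$, every learner achieves $J\le\Lambda J^*$ with probability at most $\varrho$.

The upper bounds in both theorems follow from Lemma 2.3, and the lower bounds are proved in the Appendix. In particular, knowledge of the system and its noise saves exactly $nl$ samples in the worst case. This saving depends on an exact match between source and target.

**Corollary 3.3 (Transfer between nearby systems).** Let $n\ge2$ and $\varrho>0$. There are a source system and a distribution on target instances with the following properties. The target systems differ from the source by at most $\varrho$, and only in one sensor gain and the noise covariances. Given the source model, any amount of source data, and a target demonstration of length $n(l+2)-2$, every learner returns an LTI controller that stabilizes the target with probability at most $\varrho$.

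*Proof.* Take as source any fixed system from the distribution in Theorem 3.1. Its model and data are independent of the target instance and demonstration, so they are part of the learner's randomization. ∎

The two lower bounds share a mechanism. The instance depends on a scalar $\nu$, which the learner must know very accurately, and on nuisance parameters $\theta$. A slow closed-loop mode adds a large, almost constant offset to the data, which reveals $\nu$ only coarsely. Precise information can come only from the exact equations (6). Below the threshold, $\theta$ and the initial filter state absorb all of those equations.

**Lemma 3.4 (Masking of a parameter).** Consider single-input instances indexed by small $\epsilon>0$, small $|\nu|$, and $\theta$ in a closed ball $\Theta$. Suppose that $A,B,C,K,L$ and $S\succ0$ extend analytically to a neighborhood of $\{0\}\times\{0\}\times\Theta$, and that the following hold.

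- **(M1)** On this neighborhood, $A_K$ has a simple eigenvalue $\lambda=1-\epsilon^2\mu$ with eigenvector $\bar x$, where $\mu>0$ and $\bar x$ are analytic and $\bar x_n\ne0$. Its other eigenvalues lie in the open unit disc.
- **(M2)** At $\epsilon=0$, the vector $d_0=(K\bar x,C\bar x)$ is nonzero and independent of $(\nu,\theta)$.
- **(M3)** At $\epsilon=\nu=0$, the pair $(A_K,A_KL)$ is controllable for all $\theta\in\Theta$.
- **(M4)** At $\epsilon=\nu=0$, the map $\Phi:(\theta,\xi(0),\eta(0),\dots,\eta(T))\mapsto D_T$ defined by (5) has a surjective differential at some point with $\theta\in\operatorname{int}\Theta$.

Let $\mathbb P_{\epsilon,\nu}$ be the law of $D_T$ when $\theta$ is uniform on $\Theta$. Then the total variation distance $d_{\rm TV}(\mathbb P_{\epsilon,\nu},\mathbb P_{\epsilon,0})$ tends to zero as $(\epsilon,\nu)\to(0,0)$.

We will apply the lemma with $\nu$ uniform on $[0,\tau]$ and independent of $\theta$, where $\tau=\epsilon^{1/4}$. Suppose that each controller $\mathcal C$ fails for all $\theta$ unless $\nu$ belongs to a set $\mathcal V(\mathcal C)\subset[0,\tau]$ of measure at most $\omega$. For the learner's output $\hat{\mathcal C}$, Fubini's theorem then gives

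$$\Pr[\text{success}]\le\frac1\tau\int_0^\tau\mathbb P_{\epsilon,\nu}[\nu\in\mathcal V(\hat{\mathcal C})]\,d\nu\le\sup_{0\le\nu\le\tau}d_{\rm TV}(\mathbb P_{\epsilon,\nu},\mathbb P_{\epsilon,0})+\frac\omega\tau.\tag{8}$$

Our constructions have $\omega=O(\epsilon)$ for Theorem 3.1 and $\omega=O(\sqrt{\Lambda\epsilon})$ for Theorem 3.2.

**Remark 1 (Multiple inputs).** It suffices to prove the lower bounds for $m=1$ and $R=1$. Replace $B$ by $B\mathbf 1^\top/m$ and $R$ by $I_m/m$, where $\mathbf 1$ is the all-ones vector. This preserves $P$, $Q$ and admissibility, and replaces $K$ by $\mathbf 1K$. The demonstration then repeats the same input $m$ times. Averaging the inputs of a returned controller preserves stability and does not increase its cost. The theorems do not address generic multi-input systems, for which shorter demonstrations may suffice. □

**Remark 2 (Transfer without a model).** Let $m=1$, and suppose that the static source gains of [1] are available and satisfy [1, Assumption 3.2]. Their affine hull is the family of recursions (7) as $K$ varies. Fitting the target data within this hull implements Lemma 2.3(ii) without a model. □

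## IV. Illustrative example

For $n=2$ and $m=l=1$, the construction for Theorem 3.1 gives

$$A=\begin{bmatrix}1/2&0\\0&1+\epsilon^2\end{bmatrix},\qquad B=\begin{bmatrix}1\\\epsilon^2\end{bmatrix},\qquad C=\gamma\begin{bmatrix}1&\epsilon^2\end{bmatrix}.$$

As $\epsilon\to0$ and $\gamma\to1$, one member of the family has the limits

$$Q=\begin{bmatrix}7/8&3/2\\3/2&6\end{bmatrix},\qquad W=\begin{bmatrix}13/16&3/2\\3/2&12\end{bmatrix},\qquad R=1,\qquad V=3.$$

Its gains tend to $K=-[1/4\ \ 3]$ and $L=[1/4\ \ 3]^\top$, and its controller tends to

$$16u(t)=163u(t-1)-3u(t-2)-145y(t)+73y(t-1).$$

Varying the cost and the covariances moves the four limiting coefficients in three directions. The one constraint is that $(u,y)\equiv(1,2)$ remains a solution. Five samples give three equations, which these directions absorb.

The offset in the data has size $1/\epsilon$, so it reveals $\gamma$ to order $\epsilon$. However, no LTI controller stabilizes a set of gains $\gamma\in[1,2]$ of measure more than $64\epsilon^2$. A sixth sample determines the expert exactly.

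## V. Conclusion

For $n\ge2$ and steady-state demonstrations, the minimax probability of success jumps from zero to one in a single sample. The jump occurs at length $n(l+2)-1$ for stabilization by an LTI controller, and at length $2n-1$ for approximate transfer on a known system. The case $n=1$, systems with linearly independent actuators, and bounds in terms of a prescribed stability margin are not settled here. Theorem 3.1 also does not cover time-varying or adaptive controllers, which can collect data of their own.

## Appendix

A rational map between real affine spaces is *dominant* if its differential is surjective somewhere. By Sard's theorem, this is equivalent to its image having an interior point. A property is *generic* if it holds outside the zero set of a nonzero polynomial. Dominant maps have generically surjective differentials and pull generic properties back to generic properties, so their compositions are dominant. We write $k=n-1$, and $e_i$ for the standard unit vectors.

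### A. Proof of Lemma 3.4

We use a standard fact about induced measures (see [14] for general versions).

**Lemma A.1 (Convergence of induced laws).** Let probability densities $f_j$ converge to $f$ in $L^1$ on an open set $O\subset\mathbb R^a$. Let $\Psi_j\to\Psi$ in $C^1$ on compact subsets of $O$, where $\Psi:O\to\mathbb R^b$ has a surjective differential almost everywhere. Then the law of $\Psi_j$ under $f_j$ converges in total variation to the law of $\Psi$ under $f$.

*Proof.* Taking images of measures is linear and contracts total variation. We may thus assume $f_j=f$. By approximation and a partition of unity, we may also assume that $f$ is continuous and supported inside a small ball around a regular point of $\Psi$.

Append the same $a-b$ coordinate functions to $\Psi$ and $\Psi_j$, so that the extension of $\Psi$ has an invertible differential at the center. If the ball is small and $j$ is large, all the extensions are diffeomorphisms on it. By the inverse function theorem and the change of variables formula, the induced densities converge pointwise on the image of the open ball under the limiting map. They have equal mass, so they converge in $L^1$ by Scheffé's lemma. Project onto the first $b$ coordinates. ∎

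*Proof of Lemma 3.4.* Let $\ell$ be the left eigenvector for $\lambda$ with $\ell^\top\bar x=1$, and let $U$ consist of the first $k$ columns of $I-\bar x\ell^\top$. Since $\bar x_n\ne0$, the matrix $[\bar x\ \ U]$ is an analytic basis. In this basis $A_K=\operatorname{diag}(\lambda,A_f)$ with $A_f$ Schur stable. Let $\Omega$ be the covariance of $A_KL\eta(t)$ in the same basis.

Write $\xi(0)=\epsilon^{-1}\alpha\bar x+U\beta$. The Lyapunov equation for $X$ gives

$$\mathbb E\alpha^2=\frac{\Omega_{11}}{\mu(1+\lambda)},\qquad \mathbb E\alpha\beta=\epsilon(I-\lambda A_f)^{-1}\Omega_{21},\qquad \mathbb E\beta\beta^\top=\sum_{j\ge0}A_f^j\Omega_{22}(A_f^j)^\top.$$

By (M3), this covariance has a positive definite limit as $(\epsilon,\nu)\to0$. Hence the joint density of $(\theta,\alpha,\beta,\eta)$ converges pointwise, and so in $L^1$, to a probability density.

Let $d_*$ be the constant trajectory with value $d_0$. The response of (5) to $\xi(0)=\bar x$ and $\eta=0$ is $\lambda^t(K\bar x,C\bar x)$. By (M2), it equals $d_*+\epsilon r$ with $r$ analytic in $(\epsilon,\nu,\theta)$. Writing $\Phi_{\epsilon,\nu}$ for the response map of (5), we obtain

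$$D_T=\epsilon^{-1}\alpha d_*+\alpha r+\Phi_{\epsilon,\nu}(\theta,U\beta,\eta).$$

Choose linear coordinates $(\phi D,\Pi D)$ on the data space with $\phi d_*=1$ and $\Pi d_*=0$. Then $\Psi_{\epsilon,\nu}=(\epsilon\phi D_T,\Pi D_T)$ is analytic in all variables, including at $\epsilon=0$, and

$$\Psi_{0,0}=\big(\alpha,\ \alpha\Pi r+\Pi\Phi(\theta,U\beta,\eta)\big).$$

At $\epsilon=\nu=0$ we have $\Phi(\theta,\alpha\bar x+U\beta,\eta)=\alpha d_*+\Phi(\theta,U\beta,\eta)$. Thus (M4) implies that $(\theta,\beta,\eta)\mapsto\Pi\Phi(\theta,U\beta,\eta)$ has a surjective differential somewhere. At that point and $\alpha=0$, so does $\Psi_{0,0}$. By analyticity, this holds almost everywhere.

By Lemma A.1, the laws of $\Psi_{\epsilon,\nu}$ and $\Psi_{\epsilon,0}$ have the same limit in total variation. The map $D\mapsto(\epsilon\phi D,\Pi D)$ is invertible and independent of $\nu$, so the claim follows. ∎

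### B. Proof of the lower bound in Theorem 3.1

Let $m=1$ and $T=n(l+2)-2$. Shorter demonstrations are covered because a learner can discard samples.

**Step 1: the instances.** Fix distinct $a_1,\dots,a_k\in(0,1)$. Let $A_0=\operatorname{diag}(a_j)$, and let $C_0$ be the $l\times k$ matrix with entries $a_j^{i-1}$. With $\delta=\epsilon^2$, set

$$A=\begin{bmatrix}A_0&0\\0&1+\delta\end{bmatrix},\qquad B=\begin{bmatrix}\mathbf 1\\\delta\end{bmatrix},\qquad C=\begin{bmatrix}C_0&\delta e_1\end{bmatrix},\qquad R=1,$$

$$P=\begin{bmatrix}P_0&0\\0&\rho/\delta\end{bmatrix},\qquad \Sigma=\begin{bmatrix}\Sigma_0&s\\s^\top&\sigma/\delta\end{bmatrix}.$$

The nuisance parameter is $\theta=(P_0,\rho,\Sigma_0,s,\sigma,V)$, with $P_0,\Sigma_0,V$ symmetric. Define $K,Q,L,W$ by (2) and (3).

For $\nu\ne0$, replace $(C,V)$ by $(\Gamma C,\Gamma V\Gamma)$, where $\Gamma=\operatorname{diag}(\gamma,1,\dots,1)$ and $\gamma=1+\epsilon\nu$. This replaces $(L,S)$ by $(L\Gamma^{-1},\Gamma S\Gamma)$ and leaves $K,Q,W$ unchanged.

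The factors $1/\delta$ cancel in $PB$, $\Sigma C^\top$, $P-A^\top PA$ and $\Sigma-A\Sigma A^\top$. Hence $K,L,S,Q,W$ are analytic at $\epsilon=0$, where

$$K=[K_0\ \ K_n]=-\frac{[\mathbf 1^\top P_0A_0\ \ \rho]}{1+\mathbf 1^\top P_0\mathbf 1},\qquad L=\begin{bmatrix}L_0\\L_n\end{bmatrix}=\begin{bmatrix}\Sigma_0C_0^\top\\s^\top C_0^\top+\sigma e_1^\top\end{bmatrix}S^{-1},\tag{9}$$

and $S=V+C_0\Sigma_0C_0^\top$.

Consider the base point $P_0=\Sigma_0=I$, $V=I$, $s=0$, with $\epsilon=0$. The quadratic forms of $Q$ at $(f,g/\rho)$ and of $W$ at $(f,g/\sigma)$ are

$$f^\top(I-A_0^2)f+\tfrac1n(\mathbf 1^\top A_0f+g)^2-2g^2/\rho,$$

$$f^\top(I-A_0^2)f+\|S^{-1/2}(C_0A_0f+ge_1)\|^2-2g^2/\sigma.$$

In each expression, the first two terms form a positive definite form in $(f,g)$ that does not depend on $\rho$ or $\sigma$. Thus $Q,W\succ0$ when $\rho$ and $\sigma$ are large.

At $\epsilon=0$, the matrix $A_K$ is block triangular with diagonal blocks $A_0+\mathbf 1K_0$ and $1$. At the base point, the first block is $(I-\mathbf 1\mathbf 1^\top/n)A_0$, which has norm less than one. Let $x_*=(I-A_0)^{-1}\mathbf 1$. Whenever $K_n\ne0$, the vector

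$$\bar x=\big(x_*,\ (1-K_0x_*)/K_n\big)$$

satisfies $K\bar x=1$ and $A_K\bar x=\bar x$. This gives (M2) with $d_0=(1,C_0x_*)$.

Continue this eigenvector analytically with the normalization $K\bar x=1$. The last row of $A_K\bar x=\lambda\bar x$ gives $\mu=-1-1/\bar x_n$. At the base point, $\bar x_n=-(n+\mathbf 1^\top A_0x_*)/\rho$ lies in $(-1,0)$ for large $\rho$. Fix such $\rho$ and $\sigma$. Then (M1) and $Q,W\succ0$ hold near the base point.

In Steps 2–4 we take $\epsilon=0$.

**Step 2: the map $\theta\mapsto(K,L)$ is dominant.** Dominance is a property of the rational map (9), so positivity constraints play no role here. The two gains depend on disjoint sets of parameters.

For $K$, the vector $f=P_0\mathbf 1$ is arbitrary, the map $f\mapsto f/(1+\mathbf 1^\top f)$ is locally invertible at zero, $A_0$ is invertible, and $\rho$ is free.

For $L$, use $S$ in place of $V$ as a free invertible symmetric parameter. If $Y_1,Y_2$ have equal size and $Y_1^\top Y_2$ is symmetric and invertible, then

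$$Y_2(Y_1^\top Y_2)^{-1}Y_2^\top+I-Y_1Y_1^\dagger\tag{10}$$

is symmetric and invertible, and maps $Y_1$ to $Y_2$. We show that a nonempty open set of gains $L$ is attained.

Suppose first that $l\le k$, so that $C_0$ has full row rank. Take any $L$ for which $C_0L_0$ has distinct nonzero real eigenvalues, and let $G$ be an eigenvector matrix. With $S=GG^\top$, the matrix $C_0L_0S$ is symmetric and invertible. By (10), there is a symmetric $\Sigma_0$ with $\Sigma_0C_0^\top=L_0S$. The last row of (9) can then be solved for $s$.

Suppose next that $l\ge n$. The Vandermonde matrix $\bar C=[C_0\ \ e_1]$ has full column rank, and the equation for $L$ reads

$$SL^\top=\bar C\,\Xi,\qquad \Xi=\begin{bmatrix}\Sigma_0&s\\0&\sigma\end{bmatrix}.$$

Take any $L$ for which $H=L\bar C$ is invertible and its leading $k\times k$ block $H_{11}$ has distinct nonzero real eigenvalues. Let $G$ be an eigenvector matrix of $H_{11}$, and set

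$$\Sigma_0=GG^\top,\qquad \sigma=1,\qquad s=H_{11}^{-1}(\Sigma_0H_{21}^\top-H_{12}).$$

Then $H\Xi$ is symmetric and invertible, and (10) supplies $S$.

**Step 3: generic properties.** Each property below is expressed by the nonvanishing of polynomials in $(K,L)$, so one example shows that it is generic.

- The pairs $(E,K)$ and $(\bar E,K)$ are observable, $K_n\ne0$, and $I-LC$ is invertible. Take $L=0$ and $K=\mathbf 1^\top$.
- The pairs $(E,L)$, $(\bar E,L)$ and $(A_K,A_KL)$ are controllable. Take $K=0$ and $L=\mathbf 1e_1^\top$.
- The spectra of $(I-L_0C_0)A_0$ and $A_0+\mathbf 1K_0$ are disjoint and avoid $1$. Take $L=0$ and place the poles.

The last property says that $1$ is the only common eigenvalue of $E$ and $A_K$, and is simple for both. Note that $Ee_n=e_n$ and $e_n^\top A_K=e_n^\top$.

By Step 2, we can choose an arbitrarily small closed ball $\Theta$ near the base point on which all these properties hold. This gives (M3). For small $\epsilon>0$ the instances are admissible. Indeed, $P,\Sigma,Q,W,V$ are positive definite, and the properties of $E$ persist by continuity. Also, $A$ has distinct diagonal entries, while $B$ and the first row of $C$ have no zero entries.

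**Step 4: condition (M4).** The constant trajectory $d_0$ solves (6). Hence $\kappa(K,L)$ lies in the hyperplane

$$\mathcal H=\{\kappa:\ \kappa(\mathbf 1_n\otimes d_0)=1\},$$

which has dimension $n(l+1)-1$. We first show that $(K,L)\mapsto\kappa\in\mathcal H$ is dominant.

Take $(K,L)$ and $(K',L')$ near a generic pair, with $K_n=K_n'$ and the same $\kappa$. The two controllers are minimal realizations of one transfer function. Thus, for some $\Delta$,

$$K'(I+\Delta)=K,\qquad L'=(I+\Delta)L,\qquad \bar E'(I+\Delta)=(I+\Delta)\bar E.$$

The two sides of the last equation are $E'\Delta+(I-L'C)A_K$ and $\Delta A_K+(I-L'C)A_K$. Hence $E'\Delta=\Delta A_K$. By Step 3 and continuity, this Sylvester equation forces $\Delta=c\,e_ne_n^\top$. Then $K_n=K_n'\ne0$ gives $c=0$.

So the map is locally injective on a slice with $K_n$ fixed. This slice has the same dimension as $\mathcal H$, and invariance of domain gives dominance.

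For generic $(K,L)$, the linear map

$$(\xi(0),\eta(0),\dots,\eta(T))\mapsto(u(0),\dots,u(n-1),y(0),\dots,y(T))$$

is bijective, since $I-LC$ is invertible and $(\bar E,K)$ is observable. It remains to show that running (6) from these values, with $\kappa\in\mathcal H$, defines a dominant map to the data space.

The image of that map contains every data sequence for which the square matrix

$$\begin{bmatrix}h_0&\cdots&h_{n(l+1)-2}&\mathbf 1_n\otimes d_0\end{bmatrix}\tag{11}$$

is invertible, because we can then solve for $\kappa\in\mathcal H$. These sequences form an open set.

To see that this set is nonempty, choose a basis $f_1,\dots,f_{l+1}$ of $\mathbb R^{l+1}$ with $f_{l+1}=d_0$. Set $(u(t),y(t+1))=f_j$ when $t=jn-1$, and zero otherwise. The windows in (11) are then all the vectors $e_i\otimes f_j$ except $e_1\otimes d_0$, and the last column completes them to a basis. Hence $\Phi$ is a composition of dominant maps, and (M4) holds.

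**Step 5: each controller stabilizes few gains.** Tannenbaum [15] bounded the intervals of gains that one controller can stabilize. We need a bound for arbitrary sets. The proof uses the Cauchy transform, as in Pommerenke's computation of the analytic capacity of subsets of a line [16].

**Lemma B.1 (Measure of the stabilized gains).** For $\delta\le1/8$ and any LTI controller, the set of $\gamma\in[1,2]$ for which it stabilizes $(A,B,\Gamma C)$ has measure at most $64\delta$.

*Proof.* Let $p=1+\delta$, and let $g_i(z)$ be the entries of $C_0(zI-A_0)^{-1}\mathbf 1$. The transfer function to the first output is $\gamma g(z)/(z-p)$, where

$$g(z)=(z-p)g_1(z)+\delta^2.$$

On $[1,2]$ we have $g_1(z)=\sum_j(z-a_j)^{-1}>1/2$. Hence $g$ has a zero $z_0\in(p-2\delta^2,p)$, and $(p-z_0)/(z_0-1)\le4\delta$.

Write the controller as $[N_1\ \cdots\ N_l]/d$, where $d$ is the characteristic polynomial of its state matrix. The closed-loop characteristic polynomial is $\det(zI-A_0)(\psi_0-\gamma\psi_1)$, where

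$$\psi_0=(z-p)\Big(d-\sum_{i\ge2}N_ig_i\Big),\qquad \psi_1=N_1g.$$

Let $\mathcal G\subset[1,2]$ be a nonempty compact set of stabilized gains. On $|z|>1$, the functions $\psi_0$ and $\psi_1$ are holomorphic and have no common zero. There, the meromorphic function $\psi=\psi_0/\psi_1$ omits $\mathcal G$, and satisfies $\psi(p)=0$ and $\psi(z_0)=\infty$.

The function $\mathcal F(\zeta)=\int_{\mathcal G}(\gamma-\zeta)^{-1}d\gamma$ is holomorphic on the Riemann sphere outside $\mathcal G$ and vanishes at infinity. Moreover,

$$|\operatorname{Im}\mathcal F(\zeta)|=\int_{\mathcal G}\frac{|\operatorname{Im}\zeta|}{|\gamma-\zeta|^2}\,d\gamma<\pi.$$

Therefore $\tanh(\mathcal F(\psi(z))/4)$ maps the disc $|z-z_0|<z_0-1$ holomorphically into the unit disc and vanishes at $z_0$. Schwarz's lemma at $z=p$ gives

$$\tanh\Big(\frac14\int_{\mathcal G}\frac{d\gamma}\gamma\Big)\le4\delta.$$

Thus $|\mathcal G|/8\le\operatorname{artanh}(4\delta)\le8\delta$. The claim follows by inner regularity of Lebesgue measure. ∎

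Since $\gamma=1+\epsilon\nu$, inequality (8) holds with $\omega=64\epsilon$. By Lemma 3.4, its right side tends to zero with $\epsilon$. All matrices of the instance are continuous at $\epsilon=0$. Choosing first $\Theta$ and then $\epsilon$ small enough gives the three stated properties. ∎

### C. Proof of the lower bound in Theorem 3.2

Let $m=1$ and $T=2n-2$. We may take $l=1$: additional sensors that report independent noise preserve admissibility and amount to randomization. Constants below are uniform in small $\epsilon$, small $|\nu|$ and $\theta\in\Theta$.

**Step 1: the instances.** Now let $A_0=\operatorname{diag}(1,a_2,\dots,a_k)$, with distinct $a_j\in(0,1)$, and set

$$A=\begin{bmatrix}A_0&0\\0&1-\epsilon^2\end{bmatrix},\qquad B=\begin{bmatrix}\mathbf 1\\\epsilon^2\end{bmatrix},\qquad C=\begin{bmatrix}\mathbf 1^\top&\epsilon\end{bmatrix},\qquad \Sigma=\begin{bmatrix}I&0\\0&2/\epsilon\end{bmatrix},$$

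with $V=R=1$. Equation (3) gives $S=n+2\epsilon$, $L=\operatorname{col}(\mathbf 1,2)/S$, and

$$W=\operatorname{diag}\big(I-A_0^2,\ 2\epsilon(2-\epsilon^2)\big)+ALSL^\top A^\top.$$

The first term is positive semidefinite with kernel spanned by $e_1$, and $e_1^\top AL\ne0$. Hence $W\succ0$. Also, $W$ is bounded and $W_{nn}\to4/n$. The system and its noise do not depend on $(\nu,\theta)$.

The cost will require $x_1$ to track $\gamma x_n$, where now $\gamma=1+\nu$. Let $M=[I_k\ \ -\gamma e_1]$ and $P=M^\top P_0M+e_ne_n^\top$, with $\theta=P_0$ near $I$. Define $K$ and $Q$ by (2). In the coordinates $(Mx,x_n)$,

$$\tilde A=\begin{bmatrix}A_0&\gamma\epsilon^2e_1\\0&1-\epsilon^2\end{bmatrix},\qquad \tilde B=\begin{bmatrix}\mathbf 1-\gamma\epsilon^2e_1\\\epsilon^2\end{bmatrix},\qquad \tilde P=\operatorname{diag}(P_0,1).$$

Let $K_0$ and $Q_0$ be given by (2) for $(A_0,\mathbf 1,P_0)$. Then

$$\tilde K=[K_0\ \ 0]+O(\epsilon^2),\qquad \tilde Q=\begin{bmatrix}Q_0+O(\epsilon^2)&O(\epsilon^2)\\O(\epsilon^2)&2\epsilon^2+O(\epsilon^4)\end{bmatrix}.$$

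At $P_0=I$ we have $Q_0=I-A_0^2+A_0\mathbf 1\mathbf 1^\top A_0/n\succ0$. For $P_0$ near $I$, it follows that $A_f=A_0+\mathbf 1K_0$ is Schur stable and that, for some $c>0$,

$$x^\top Qx\ge c\big(\|Mx\|^2+\epsilon^2x_n^2\big).\tag{12}$$

At $\epsilon=0$, the matrix $A_K$ equals $\operatorname{diag}(A_f,1)$ in these coordinates. In the original coordinates, its eigenvector for the eigenvalue $1$ is $\bar x=(e_1,1/\gamma)$. Thus $d_0=(0,1)$, which gives (M2). Continue $\bar x$ analytically with $\bar x_n=1/\gamma$. The last row of the eigenvector equation gives $\mu=1-K\bar x/\bar x_n$, which equals one at $\epsilon=0$. This proves (M1).

**Step 2: conditions (M3) and (M4).** Set $\epsilon=\nu=0$, so that $K=K_0M$ and $ML=(\mathbf 1-2e_1)/n$. The following properties are generic in $K_0$.

- $A_f$ is invertible and $(A_f,ML)$ is controllable. Both hold at $K_0=0$.
- $A_f$ and $E$ have no common eigenvalue, by pole placement.
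- $(E,K_0M)$ is observable.

For the last property, note that $E$ is block triangular with diagonal blocks $E_0=A_0-\mathbf 1\mathbf 1^\top A_0/n$ and $1$. The matrix $E_0$ is Schur stable, being $A_f$ at $P_0=I$, and $(E_0,\mathbf 1)$ is controllable. Hence every eigenspace of $E$ is a line. None of these lines is $\operatorname{Ker}M=\operatorname{span}\{\bar x\}$, because $ME\bar x=-ML\ne0$. A generic $K_0M$ is therefore nonzero on all of them.

As in Appendix B, the map $P_0\mapsto K_0$ is dominant. Choose a closed ball $\Theta$ near $I$ on which the three properties hold. Since $L_n\ne0$, condition (M3) follows. For small $\epsilon>0$ and $|\nu|$ the instances are admissible: $Q,W\succ0$, the diagonal entries of $A$ are distinct, $B,C,L$ have no zero entries, and $(E,K)$ remains observable.

For (M4), fix such a $K_0$ and consider the trajectory with $\eta=0$ and $M\xi(0)=\mathbf 1$. Along it,

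$$MZh_t=\chi(A_f)A_f^t\mathbf 1,\qquad t=0,\dots,k-1,$$

and these vectors form a basis of $\mathbb R^k$. For every nearby data sequence, the $k$ equations $\chi(q)u(t)=K_0'MZh_t$ therefore have a solution $K_0'$ near $K_0$.

Drive the filter in (4) with this sequence. By observability, choose $\hat x(0)$ so that the residual $u(t)-K_0'M\hat x(t)$ vanishes for $t<n$. The residual is annihilated by $\chi(q)$ for $t\le n-2$, so it vanishes for all $t\le T$. Finally, $I-LC$ is invertible because $1-CL=1/n$, so $\hat x(0)$ and $y(0)$ determine $\xi(0)$.

Thus every nearby sequence is produced by (5) for some $K_0'$. The map $\Phi$ is dominant, and (M4) holds.

**Step 3: each policy approximates few costs.** The optimal cost is

$$J^*=\operatorname{tr}(PW)+(1+B^\top PB)\,K(\Sigma-LSL^\top)K^\top=O(1/\epsilon),$$

since $P$, $W$ and $K$ are bounded and $\|\Sigma\|=2/\epsilon$.

For a scalar process $f$, define the seminorm $\|f\|_*$ by $\|f\|_*^2=\limsup_N N^{-1}\sum_{t<N}\mathbb Ef(t)^2$. By (12), a policy with $J\le\Lambda J^*$ satisfies

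$$\|u\|_*\le c_1\sqrt{\Lambda/\epsilon},\qquad \|x_1-(1+\nu)x_n\|_*\le c_1\sqrt{\Lambda/\epsilon}.\tag{13}$$

Fix a policy $\mathcal C$. The law of its trajectories does not depend on $(\nu,\theta)$. Let $\mathcal V(\mathcal C)$ be the set of $\nu\in[0,\tau]$ for which (13) holds, and suppose that it is nonempty. The last state obeys

$$x_n(t+1)=(1-\epsilon^2)x_n(t)+\epsilon^2u(t)+w_n(t).$$

Its response to $w_n$ has squared seminorm $W_{nn}/(2\epsilon^2-\epsilon^4)$. Its response to $u$ has seminorm at most $\|u\|_*$ by Young's inequality, since the impulse response has $\ell^1$ norm one. Hence $\|x_n\|_*\ge c_2/\epsilon$ once $\epsilon$ is small relative to $1/\Lambda$.

For $\nu,\nu'\in\mathcal V(\mathcal C)$, the triangle inequality and (13) now give

$$|\nu-\nu'|\,\frac{c_2}\epsilon\le2c_1\sqrt{\Lambda/\epsilon}.$$

Thus (8) holds with $\omega=(2c_1/c_2)\sqrt{\Lambda\epsilon}$. By Lemma 3.4, its right side tends to zero with $\epsilon$. ∎
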